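# Hierarchical Supervisory Control under Partial Observation: A Trichotomy for the Size of Normal Supervisors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Modified observation consistency (MOC), together with the observer property and local control consistency, guarantees that a maximally permissive normal supervisor can be computed on an abstraction of the plant. We determine for which plants this computation is tractable. We fix a finite plant satisfying the three conditions and let the high-level specification, which also defines the marking, range over deterministic automata with $n$ states. We show that the worst-case size of the smallest maximally permissive nonblocking normal supervisor is polynomial, $2^{\Theta(\sqrt{n\log n})}$, or $2^{\Theta(n)}$, and that synthesis is possible within the same time bound. The three cases can be told apart in polynomial time from the low-level plant. With the identity as the abstraction, the result classifies all finite plants. Finally, we show that MOC cannot be weakened to observation consistency. Under the weaker condition, the size $2^{\Theta(n^\alpha)}$ occurs for every rational $\alpha\in(0,1)$, and it is undecidable whether the size is bounded or exponential.

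## I. Introduction

The purpose of a hierarchy in supervisory control is to make synthesis cheaper. The plant is abstracted once, and the abstraction is then reused for any number of specifications. Two questions arise: whether the supervisors obtained in this way are the right ones, and what it costs to obtain them.

The first question has a long history. Zhong and Wonham [1] formulated it for completely observed discrete-event systems. The observer property of Wong and Wonham [2] ensures that high-level supervisors are nonblocking on the low level. Adding local control consistency of Schmidt and Breindl [3] makes them maximally permissive.

For partial observation, Boutin et al. [4] proposed observation consistency (OC). Komenda and Masopust [5] showed that OC does not preserve supremal normal sublanguages, and introduced the stronger modified observation consistency (MOC), which does. Miao et al. [6] recently proved that both conditions are undecidable, and PSpace-complete if every cycle of the plant contains an observable high-level event.

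Much less is known about the second question. Partial observation may require exponentially large supervisors [7], and the standard synthesis relies on the subset construction [8], [9]. These worst-case results range over all plants and do not tell the user of a particular plant what to expect. In the case study of [5], a specification with 256 states exhausted the memory on the low level, but was handled in seconds on an abstraction with 64 states. That abstraction was completely observed [5, Remark 18]. It is natural to ask which other abstractions avoid the explosion, and how large the explosion is for those that do not.

We answer this question for normal supervisors, with the marking given by the specification. We assign to every high-level plant a type 0, 1, or 2. Under MOC, the observer property, and local control consistency, the worst-case size of optimal supervisors for $n$-state specifications is
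$$n^{O(1)},\qquad 2^{\Theta(\sqrt{n\log n})},\qquad\text{or}\qquad 2^{\Theta(n)},$$
according to the type, and the same holds for the time of synthesis (Theorem 5). The upper bounds cover nonblocking synthesis with uncontrollable events. The lower bounds hold for prefix-closed specifications and for every automaton achieving the optimal closed loop, so supervisor reduction cannot avoid them. The identity abstraction satisfies all three conditions, and hence the theorem also classifies plants in the monolithic setting.

The type is computable in polynomial time without constructing the high-level plant (Theorem 16). The hardness is not due only to the size of the output: deciding whether the optimal closed loop reaches a goal is polynomial for type 0 and NP-hard otherwise (Theorem 17).

For strongly connected high-level plants with a controllable event and two incomparable observations, we obtain a simple criterion and the exact degree of the polynomial (Theorem 18). It follows that, for two independent cyclic components, observing all high-level events is necessary for tractability, apart from degenerate cases (Corollary 20).

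The trichotomy depends on MOC. If MOC is replaced by OC, infinitely many other growth rates occur, and the classification becomes undecidable (Theorem 22).

We use several ideas from automata theory: the criteria for unbounded ambiguity and valuedness [10], [11], the structure of bounded regular languages [12], and automata with several initial states [13]. The rate $2^{\Theta(\sqrt{n\log n})}$ is known from the determinization of automata for unary and bounded languages [14], [15]. Classifying a problem by a fixed regular language has been studied for synchronizing words [16]. Detecting faulty computations by the length of a unary output goes back to Ibarra [17]. To our knowledge, no classification of plants by the cost of normal supervisors has been given before.

## II. Preliminaries and Definitions

For the basics of supervisory control, we refer to [18]. Two strings are *incomparable* if neither is a prefix of the other. For a nonempty string $f$, we write $f^\omega=fff\cdots$. A string has *period* $p$ if its letters at distance $p$ coincide. We repeatedly use the following fact.

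(F) If $g$ is not a prefix of $f^\omega$, then the strings $f^ig$, for $i\ge0$, are pairwise incomparable.

Indeed, these strings leave $f^\omega$ at different positions.

A *plant* is a deterministic finite automaton (DFA) $G=(X,\Sigma,\delta,x_0)$ with a partial transition function and all states reachable. It generates the prefix-closed language $L=L(G)$. A *cycle at* $x$ is a string leading from $x$ to $x$. The projection $P\colon\Sigma^*\to\Sigma_o^*$ erases unobservable events, and $P(s)$ is the *observation* of $s$. Normal supervisors never disable unobservable events, so we assume that the controllable events satisfy $\Sigma_c\subseteq\Sigma_o$.

We identify a supervisor with the set of observations it allows. Thus, a *supervisor* is a prefix-closed, possibly empty, language $T\subseteq\Sigma_o^*$ with $T(\Sigma_o\setminus\Sigma_c)\subseteq T$. Its *closed loop* is $L(T/G)=\{s\in L\mid P(s)\in T\}$. Its *size* is the least number of states of a DFA generating $T$.

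A supervisor $T$ *solves* a specification $K\subseteq\Sigma^*$ if every string of $L(T/G)$ is a prefix of a string of $L(T/G)\cap K$. In other words, the specification defines the marking and the closed loop is nonblocking. Solutions are closed under union. A solution is *optimal* if it has the largest closed loop, in which case $L(T/G)\cap K$ is the supremal controllable and normal sublanguage of $K\cap L$. Optimal supervisors may differ outside $P(L)$.

## III. Cost of Hierarchical Supervisory Control

Let $\Sigma_{hi}\subseteq\Sigma$ be the high-level alphabet, with projections $Q\colon\Sigma^*\to\Sigma_{hi}^*$ and $P_{hi}\colon\Sigma_{hi}^*\to(\Sigma_{hi}\cap\Sigma_o)^*$. The *high-level plant* $G_{hi}$ is a DFA generating $Q(L)$. We recall the conditions of [2]–[5].

- $Q$ is an *observer* if, whenever $s\in L$ and $Q(s)t\in Q(L)$, there is $s'$ with $ss'\in L$ and $Q(s')=t$.
- $Q$ is *locally control consistent* (LCC) if, whenever $e\in\Sigma_{hi}\setminus\Sigma_c$ and $sue\in L$ for some $u\in(\Sigma\setminus\Sigma_{hi})^*$, such a $u$ exists without controllable events.
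- $L$ is *OC* if all $t,t'\in Q(L)$ with $P_{hi}(t)=P_{hi}(t')$ are the images under $Q$ of two strings of $L$ with the same observation.
- $L$ is *MOC* if, for all $s\in L$ and $t'\in Q(L)$ with $P_{hi}(Q(s))=P_{hi}(t')$, there is $s'\in L$ with $Q(s')=t'$ and $P(s')=P(s)$.

**Definition 1.** The plant $G$ is *consistent* if $L$ is MOC and $Q$ is an observer and LCC. ⋄

For $K\subseteq\Sigma_{hi}^*$, let $c(K)$ be the least size of an optimal supervisor for $G$ and $Q^{-1}(K)$. Let $c_{hi}(K)$ be the corresponding number for $G_{hi}$ and $K$. The *costs* $c(n)$ and $c_{hi}(n)$ are their maxima over the languages $K$ accepted by DFAs with at most $n$ states. Constants in asymptotic notation may depend on the plant.

**Problem 2 (Cost of Synthesis).** Given $G$, $\Sigma_o$, $\Sigma_c$, and $\Sigma_{hi}$, determine the growth of $c(n)$ and the time needed to compute an optimal supervisor from $K$. ⋄

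For consistent plants, it suffices to study the high level.

**Lemma 3.** *If $G$ is consistent, then every optimal high-level supervisor, running with $G$, is an optimal low-level supervisor, and*
$$c(K)\le c_{hi}(K)\le (c(K)+1)^{|X|}+1 .$$

*Proof:* The first claim combines the arguments of [3] and [5, Theorem 13]. By the observer property, every high-level solution is a low-level solution. Conversely, let $Z$ be the closed loop of a low-level solution. By MOC, $Q(Z)$ is normal. By the observer property and LCC, it is controllable. Each of its strings extends within $Q(Z)$ to a string of $K$. Hence $Q(Z)$ is contained in the optimal high-level closed loop. This proves the claim and the first inequality.

Let $T$ be an optimal high-level supervisor, and let $O=T\cap P_{hi}(Q(L))$. Let $S$ be a DFA with $c(K)$ states generating an optimal low-level supervisor. Fix $o\in O$. For every $x\in X$ reached by a string with high-level observation $o$, choose one such string $s_x$ and record the state of $S$ after $P(s_x)$.

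Whether a string of $L$ is in the optimal closed loop depends only on its high-level observation. Therefore, $ov\in O$ if and only if some $s_x$ has a continuation with high-level observation $v$ that $S$ allows. The record thus determines the residual $o^{-1}O=\{v\mid ov\in O\}$, and $O$ is generated by a DFA with at most $(c(K)+1)^{|X|}$ states. One more state closes it under uncontrollable events, without changing the closed loop. ∎

## IV. Types of Plants

In Sections IV–VI, all definitions and proofs concern the high-level plant. We drop the subscript $hi$ from its alphabet and projection, and denote its number of states by $m$.

A *test* from a state $x$ is a string that is defined from $x$ and ends with a controllable event. A state is *live* if it has a test, and *dead* otherwise.

**Definition 4.** A state $x$ is *ambiguous* if, for every $k$, there are $k$ different strings with the same observation leading from the initial state to $x$.

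The *rank* of $x$ is the largest $j\in\{1,2\}$ such that some state reachable from $x$ has $j$ cycles and a test whose $j+1$ observations are pairwise incomparable. If there is no such $j$, the rank is 0.

The *type* of the plant is the largest rank of an ambiguous state, or 0 if no state is ambiguous. ⋄

Intuitively, ambiguity means that the supervisor has unboundedly many hypotheses about the past. The rank measures how freely the plant can act on them before a decision is due. Successors of ambiguous states are ambiguous, and the rank does not increase along transitions.

We can now state the main result.

**Theorem 5.** *Let $G$ be consistent, and let $\tau$ be the type of $G_{hi}$. Then both $c(n)$ and $c_{hi}(n)$ are*

1. *$n^{O(1)}$ if $\tau=0$;*
2. *$2^{\Theta(\sqrt{n\log n})}$ if $\tau=1$;*
3. *$2^{\Theta(n)}$ if $\tau=2$.*

*In each case, an optimal supervisor can be computed in time of the same form. The lower bounds hold for prefix-closed specifications.*

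Sections V and VI prove the claims about $c_{hi}$, without using consistency. The remaining claims then follow from Lemma 3. In particular, the type does not depend on the DFA chosen for $Q(L)$.

**Example 6.** Let $a$ and $b$ be observable and controllable, let $u$ be unobservable, and let all events be high-level. Consider the prefix closures of
$$(a+b)^*ua^*,\qquad (a+b)^*ua^*b,\qquad (a+b)^*u(a+b)^* .$$
In all three plants, the initial state is not ambiguous. The state after $u$ is ambiguous, because of the strings $a^iua^{k-i}$. Its rank, and hence the type, is 0, 1, and 2, respectively. ⋄

Let $F(x)$ consist of $\varepsilon$ and all prefixes of observations of tests from $x$.

**Lemma 7.** *Let $x$ be a state.*

*(a) If $x$ has rank 0, then every string of $F(x)$, with its first $m$ letters deleted, has a period at most $m$.*

*(b) If $x$ has rank at most 1, then $F(x)\subseteq w_1^*\cdots w_d^*$ for some strings $w_1,\dots,w_d$.*

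*(c) The rank of $x$ is 0 if and only if $F(x)$ has no infinite subset of pairwise incomparable strings. It is at most 1 if and only if $F(x)$ has polynomial growth.*

*Proof:* (a) A test with at least $m$ observable events has the form $z_1yz_2$, where $y$ is a cycle, $|P(z_1)|<m$, and $1\le|P(y)|\le m$. The string $yz_2$ is a test. Since the rank is 0, its observation is comparable with $P(y^j)$ for every $j$. It is therefore a prefix of $P(y)^\omega$.

(b) Let $r$ be a live state reachable from $x$, with a test $z$. Any two cycles $y,y'$ at $r$ have comparable observations, since otherwise $yy$, $yy'$, and $y'z$ would witness rank 2. Every path from $r$ inside its strongly connected component extends to a cycle. Hence the observations of these paths are all empty, or all prefixes of $w_r^\omega$ for one string $w_r$. Before its last event, a test passes through at most $m$ components, all of them live. Thus $F(x)$ lies in a finite union of products of single strings and languages $w_r^*$, which gives (b).

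(c) If the rank is at least 1, the observations of the strings $\beta y^iz$ are pairwise incomparable, where $\beta$ leads to a witnessing state with cycle $y$ and test $z$. If the rank is 2, the two cycles give exponential growth. The converses follow from (a) and (b). ∎

Next we extract a pumping pattern from ambiguity. We use the theorem of Weber and Seidl [10]: if a trim nondeterministic automaton has unboundedly many accepting runs per string, then it has states $p\ne q$ and runs $p\to p$, $p\to q$, and $q\to q$ with a common label.

**Lemma 8.** *Let $r$ be an ambiguous state having a cycle with a nonempty observation. Then there are states $p,q$, with $r$ reachable from $q$, a nonempty cycle $f$ at $p$, a string $g$ from $p$ to $q$, and a cycle $h$ at $q$, such that $g$ is not a prefix of $f^\omega$ and*

*(i) $P(f)=\varepsilon$ and $h=\varepsilon$, or*

*(ii) $P(f)=P(g)=P(h)\ne\varepsilon$.*

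*Proof:* Consider only the states from which $r$ is reachable. If one of them, $p$, has a nonempty unobservable cycle $f$, take $q=r$ and any string $g$ from $p$ to $r$ that contains an observable event. This gives (i).

Otherwise, call a path a *step* if it consists of unobservable transitions followed by one observable transition. There are finitely many steps. Form a nondeterministic automaton whose states are the steps and a new initial state. It moves to any step that starts where the previous one ended, reading the observable event of the new step. It accepts if $r$ can be reached unobservably from the current end state.

Each accepting run corresponds to a bounded number of strings leading to $r$, so the automaton has unboundedly many accepting runs per string. After trimming, the three runs provided by [10] spell strings $f,g,h$ satisfying (ii). A string determines its run, and so $f\ne g$. Both strings end with an observable event and have the same observation. Hence $g$ is not a prefix of $f^\omega$. ∎

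## V. Lower Bounds

All specifications in this section have the form $K=\Sigma^*\setminus W\Sigma^*$, where $W$ is a set of tests from the initial state. Such a $K$ is prefix-closed. Every solution must exclude $P(W)$, and $\Sigma_o^*\setminus P(W)\Sigma_o^*$ is a solution. Consequently, an optimal supervisor allows an observation of the plant if and only if it has no prefix in $P(W)$.

Let the type be $\tau\in\{1,2\}$, and put $I=\{1,\dots,\tau\}$. Fix an ambiguous state $r$ with cycles $y_i$, for $i\in I$, and a test $z$, whose observations are pairwise incomparable. For $e=i_1\cdots i_j\in I^*$, write $y_e=y_{i_1}\cdots y_{i_j}$.

The following lemma makes each hypothesis of the supervisor run a given automaton from a different initial state.

**Lemma 9.** *Let $D$ be a complete DFA over $I$ with $N$ states, and let $J$ be the set of strings that $D$ accepts from each of the states $q_1,\dots,q_k$. One can construct, in polynomial time, an observation $o$ and a prefix-closed specification with the following properties.*

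*The specification has $O(N+k^2)$ states if $\tau=1$, and $O(N+k)$ states if $\tau=2$. For every $e\in I^*$, the string $oP(y_ez)$ is an observation of the plant. Every optimal supervisor allows $oP(y_e)$, and it allows $oP(y_ez)$ if and only if $e\in J$.*

*Proof:* Apply Lemma 8. Let $\alpha$ lead from the initial state to $p$, and let $\beta$ lead from $q$ to $r$. If $\tau=2$ and (ii) holds, append $y_1$ or $y_2$ to $\beta$ so that $P(\beta)$ is not a prefix of $P(h)^\omega$.

The strings $\alpha f^igh^{k-i}\beta$, for $1\le i\le k$, have a common observation $o$. Define
$$S_i=\{\alpha f^igh^{k-i}\beta\}\ \text{ if }\tau=1,\qquad S_i=\alpha f^igh^*\beta\ \text{ if }\tau=2 .$$
By (F), the sets $S_i$ are disjoint, and different strings of their union are incomparable. Again by (F), the observation of each of these strings either equals $o$ or is incomparable with $o$. Let
$$W=\{\,s\,y_e\,z\mid 1\le i\le k,\ s\in S_i,\ D\text{ rejects }e\text{ from }q_i\,\}.$$

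A DFA for $\Sigma^*\setminus W\Sigma^*$ first looks for a prefix in some $S_i$. For $\tau=1$, a prefix tree with $O(k^2)$ nodes does this. For $\tau=2$, the prefix tree of the strings $\alpha f^ig$ has $O(k)$ nodes, and each leaf is followed by an automaton of constant size for $h^*\beta$. The DFA then decodes the incomparable strings $y_j$ and $z$ while simulating $D$ from $q_i$, which takes $O(N)$ states in total. Any deviation leads to an accepting sink.

The strings of $P(W)$ comparable with $o$ are exactly the strings $oP(y_ez)$ with $e\notin J$. Since the observations of the cycles and of $z$ are pairwise incomparable, the claim follows. ∎

**Theorem 10.** *If the type is 1, then $c_{hi}(n)=2^{\Omega(\sqrt{n\log n})}$. If it is 2, then $c_{hi}(n)=2^{\Omega(n)}$.*

*Proof:* A DFA generating an optimal supervisor in Lemma 9 yields a DFA for $J$ with no more states. It starts in the state reached by $o$, lets the letter $i$ act as $P(y_i)$, and accepts where $P(z)$ is allowed.

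For $\tau=1$, let $D$ consist of cycles whose lengths are the first $k$ primes $p_1,\dots,p_k$. Let $q_i$ be the only accepting state of the $i$th cycle. Then $N=\sum p_i=\Theta(k^2\log k)$, whereas $J$ needs $\prod p_i=2^{\Theta(k\log k)}$ states.

For $\tau=2$, let $D$ have $2k$ states, on which the two letters generate the symmetric group, and let $q_1,\dots,q_k$ be the accepting states. Every $k$-element subset is the image of $\{q_1,\dots,q_k\}$ under some string. It is mapped back onto this set by another string, which does so for no other subset. Hence $J$ needs $\binom{2k}{k}$ states. ∎

## VI. Upper Bounds

### A. Arenas

An *arena* is a directed graph with an initial vertex, a set of marked vertices, and edges labeled by $\Sigma_o\cup\{\varepsilon\}$. For a set $E$ of vertices, $E\cdot v$ is the set reached from $E$ by paths labeled $v$. The *estimate* $E(o)$ is the set reached from the initial vertex by paths labeled $o$.

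A supervisor $T$ *wins from* $E$ if every path from $E$ with label in $T$ extends to a path that has its label in $T$ and ends in a marked vertex. Let $T(E)$ be the largest such supervisor. It *wins* if it wins from the initial vertex. The largest winning supervisor $T$ satisfies
$$(ob)^{-1}T=T(E(ob))\qquad\text{for } o\in T,\ b\in\Sigma_o. \tag{1}$$
Indeed, the residual wins from $E(ob)$, and adding $ob\,T(E(ob))$ to $T$ yields a winning supervisor.

The standard algorithm, cf. [8], computes $T$ on the automaton of estimates. It repeatedly deletes an estimate if an uncontrollable event leads from it to a deleted estimate, or if one of its vertices cannot reach a marked vertex through the remaining estimates. Its time is polynomial in the size of the arena and the number of estimates.

Take the product of the plant with a complete DFA for $K$, replace unobservable events by $\varepsilon$, and mark according to $K$. This arena has $O(n)$ vertices, and its winning supervisors are the solutions of $K$. This already gives the upper bound $2^{O(n)}$ for type 2.

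For the other types, we simplify the arena. A vertex is *sound* if a marked vertex is reachable from every vertex that it can reach. To *settle* a vertex means to remove its outgoing edges and to mark it if and only if it was sound.

**Lemma 11.** *Let $U$ be a set of vertices and $T$ a supervisor. Assume that whenever a path from the initial vertex with label in $T$ reaches $U$, all its extensions have labels in $T$. Then settling the vertices of $U$ does not change whether $T$ wins.*

*Proof:* Consider the paths with label in $T$ that end at their first visit to $U$. If one of them ends in an unsound vertex, then $T$ wins in neither arena. Otherwise, all of them end in marked vertices of the new arena, and all their extensions can be completed within $T$ in the old arena. A path that has not visited $U$ can then be completed in one arena if and only if it can be completed in the other. ∎

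We settle all vertices whose plant state is dead, which Lemma 11 permits for every supervisor. We then relabel the uncontrollable edges entering these vertices by $\varepsilon$. Such edges cannot be disabled and end their paths, so the winning supervisors do not change.

Denote the resulting arena by $\Omega$ and its number of vertices by $N=O(n)$. Every edge of $\Omega$ with a nonempty label is controllable or enters a vertex with a live plant state. Therefore, *every path from a vertex with plant state $x$ has its label in $F(x)$.*

Let the type be $\tau\le1$. The *core* consists of the vertices whose plant state has rank greater than $\tau$. The other vertices form the *tail*, which no path leaves. Plant states of the core are live and not ambiguous. Hence there is a constant $\kappa$, depending only on the plant, such that every estimate contains at most $\kappa$ core vertices.

**Lemma 12.** *Let $B$ contain $\varepsilon$ and the labels of all paths starting in the tail. Every estimate has the form $E(\varepsilon)\cdot v$ or $C\cdot bv$, where $v\in B$, $b\in\Sigma_o$, and $C$ is a set of at most $\kappa$ core vertices.*

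*Proof:* Let $v$ be the longest suffix of $o$ in $B$. If $v=o$, we are done. Otherwise, $o=o'bv$ with $bv\notin B$. Only core vertices of $E(o')$ can start a path labeled $bv$, and we take these as $C$. ∎

### B. Plants of Type 1

An $N\times N$ Boolean matrix has at most $O(N^2)+\lambda(N)$ different powers [19]. Here $\lambda(N)=2^{\Theta(\sqrt{N\log N})}$ is Landau's function, the largest order of a permutation of $N$ elements.

**Theorem 13.** *For type 1, an optimal supervisor can be computed in time $2^{O(\sqrt{n\log n})}$.*

*Proof:* By Lemma 7(b), we may take $B=w_1^*\cdots w_d^*$, where the strings depend only on the plant. Each $w_i$ acts on sets of vertices by a Boolean matrix. By Lemma 12, the number of estimates is
$$O\big(N^\kappa\,(N^2+\lambda(N))^d\big)=2^{O(\sqrt{n\log n})},$$
and the standard algorithm applies. ∎

### C. Plants of Type 0

For type 0, the tail may still hold unboundedly many hypotheses, and each of them must be kept nonblocking. We show that they need to be followed only for polynomially many steps.

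The *age* of a path ending in the tail is the number of letters it has read since its first tail vertex. Let $\Omega_\infty$ be the unfolding of $\Omega$ in which tail vertices carry their age. It has the same winning supervisors as $\Omega$. For $\ell>3m$, let $\Omega_\ell$ arise from $\Omega_\infty$ by settling the vertices of age $\ell$ and discarding the older ones. Soundness always refers to $\Omega_\infty$.

Paths of $\Omega_\infty$ have the following property.

(P) If a path has age at least $3m$ and the last $2m$ letters of its label have a period $p\le m$, then every extension of the path continues with period $p$.

To see this, take the suffix of the extended label that begins with these $2m$ letters. By Lemma 7(a), it has a period $p'\le m$. A string of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$ [20]. The first $2m$ letters therefore have this period, and so does the whole suffix.

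Call a vertex *young* if it is in the core or has age at most $3m$, and let $Y(o)$ be the young part of $E(o)$. It does not depend on $\ell$. Predecessors of young vertices are young, so $Y(o)$ and $b$ determine $Y(ob)$. If $|o|>3m$, then $Y(o)$ is also determined by the last $3m+1$ letters of $o$ and the core part of the estimate preceding them. Hence the number $M$ of different sets $Y(o)$ is $O(n^\kappa)$. Put
$$H=2m+M+N .$$

The key fact is that the largest winning supervisor stops a periodic observation either early or never.

**Lemma 14.** *Let $3m<\ell\le\infty$, and let $T$ be the largest winning supervisor of $\Omega_\ell$. If $1\le|w|\le m$ and $ow^H\in T$, then $ow^*\subseteq T$.*

*Proof:* Choose $2m\le j_1<j_2\le 2m+M$ with $Y(ow^{j_1})=Y(ow^{j_2})$. A *position* is a prefix of $w^\omega$ that extends $w^{j_1}$. It is *early* if it is shorter than $w^{j_2}$. Two positions are *equivalent* if their lengths are congruent modulo $(j_2-j_1)|w|$. Every position is equivalent to an early one, and equivalent positions $v,v'$ satisfy $Y(ov)=Y(ov')$.

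An *exit* at a position $v$ is an event $b\in\Sigma_o$ such that $vb$ is not a position. By (P), only young vertices of $E(ov)$ can take an exit. Thus $E(ovb)=Y(ov)\cdot b$, and this set is the same at equivalent positions.

Let $T'$ be the union of $T$, the strings $ov$ for all positions $v$, and the sets $ovb\,T(E(ovb))$ for all positions $v$ and exits $b$. By (1), every string of $T$ extending $ow^{j_1}$ is among the added strings. Hence
$$(ov)^{-1}T'=(ov')^{-1}T'\qquad\text{for equivalent } v,v'. \tag{2}$$
The set $T'$ is prefix-closed. It is closed under uncontrollable events by (2), because $ov'\in T$ for early $v'$. So $T'$ is a supervisor, and it remains to show that it wins.

A path with label in $T$ or in one of the sets $ovb\,T(E(ovb))$ can be completed by definition. Consider therefore a path labeled $ov$, for a position $v$, ending in a vertex $\xi$.

If $\xi$ is young, then $\xi\in E(ov')$ for an equivalent early position $v'$. It has a completion with label in $(ov')^{-1}T$, which is contained in $(ov)^{-1}T'$ by (2).

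If $\xi$ is not young, let $\xi'$ be the first vertex of the path at which $ow^{j_1}$ has been read and the age is at least $3m$. Either exactly $ow^{j_1}$ has been read at $\xi'$, or $\xi'$ has age exactly $3m$ and is young. In both cases, $\xi'\in E(ov')$ for an early position $v'$.

We claim that $\xi'$ is sound. Otherwise, a path of at most $N$ edges leads in $\Omega_\infty$ from $\xi'$ to a vertex that cannot reach a marked vertex. By (P), this path continues $v'$ along $w^\omega$. Since $H\ge j_2+N$, the supervisor $T$ allows it after $ov'$. In $\Omega_\ell$, the path either stops at an unmarked settled vertex or arrives at a vertex that cannot reach a marked one. Both cases contradict that $T$ wins.

Therefore $\xi'$ is sound, and so is its descendant $\xi$. In particular, $\xi$ can reach a marked vertex of $\Omega_\ell$. By (P), the path to this vertex follows $w^\omega$, and so $T'$ allows it.

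Thus $T'$ wins, and $T'=T$ by maximality. ∎

**Theorem 15.** *For type 0, an optimal supervisor can be computed in time polynomial in $n$.*

*Proof:* Take $\ell=m(H+1)$, and let $T$ be the largest winning supervisor of either $\Omega_\ell$ or $\Omega_\infty$. Consider a path with label in $T$ that reaches age $\ell$. By Lemma 7(a), the last $mH$ letters of its label have a period at most $m$. The label is thus $ow^H$ with $|w|\le m$, and by (P) all extensions of the path follow $w^\omega$. By Lemma 14, $T$ allows all of them.

Lemma 11 now shows that $T$ wins in both arenas. Hence $\Omega_\ell$ and $\Omega_\infty$ have the same largest winning supervisor.

The arena $\Omega_\ell$ has $O(N\ell)$ vertices. Paths starting in its tail have labels of length at most $\ell$, and by Lemma 7(a) there are $O(\ell)$ such labels. The proof of Lemma 12 applies to $\Omega_\ell$ and bounds the number of estimates by $O(n^\kappa\ell)$. Since $\ell$ is polynomial in $n$, the standard algorithm on $\Omega_\ell$ runs in polynomial time. ∎

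This completes the proof of Theorem 5.

## VII. Decidability and Complexity

Although MOC is undecidable [6], the type is easy to compute, whether or not the plant is consistent. A relation is *finite-valued* if the number of outputs per input is bounded. Weber [11] showed that this property is decidable in polynomial time for relations given by finite transducers.

**Theorem 16.** *The type of $G_{hi}$ is computable in polynomial time from the low-level plant $G$.*

*Proof:* Regard $G$ as a plant with observable events $\Sigma_o\cap\Sigma_{hi}$ and controllable events $\Sigma_c\cap\Sigma_{hi}$. This assigns a rank and a language $F(x)$ to every $x\in X$. For the analysis, let $G_{hi}$ be given by the subset construction. A state $Y\subseteq X$ of $G_{hi}$ satisfies $F(Y)=\bigcup_{x\in Y}F(x)$. By Lemma 7(c), its rank is the largest rank of its elements.

A state $x$ belongs to some ambiguous $Y$ if and only if the relation
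$$R_x=\{\,(P_{hi}(Q(s)),\,Q(s))\mid \delta(x_0,s)=x\,\}$$
is not finite-valued, because there are only finitely many sets $Y$. The type is therefore the largest rank of a state $x$ for which $R_x$ is not finite-valued, or 0 if there is none. Relabeling $G$ gives a transducer for $R_x$, so [11] applies.

It remains to compute ranks. For every live state $r$ having a cycle with a nonempty observation, take a shortest such cycle and let $w$ be its observation. Then $r$ witnesses rank at least 1 if and only if some test from $r$ has an observation that is not a prefix of $w^\omega$. It witnesses rank 2 if and only if some cycle at $r$ has such an observation, as in the proof of Lemma 7(b). Both properties are reachability questions in the product of $G$ with an automaton having $|w|+1$ states. ∎

The next result shows that the boundary of tractability is the same for a problem with a yes-no answer. The *goal problem* of a fixed plant receives DFAs for a prefix-closed specification $K$ and a goal language, both over $\Sigma_{hi}$. It asks whether the optimal high-level closed loop contains a string of the goal.

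**Theorem 17.** *The goal problem is solvable in polynomial time for type 0, NP-hard for type 1, and PSpace-complete for type 2.*

*Proof:* Type 0 follows from Theorem 15.

For prefix-closed $K$, the largest solution allows an observation if and only if none of the estimates along it permits leaving $K$ by uncontrollable events. We can thus guess a goal string while storing only the current estimate and the current states of the automata. This shows membership in PSpace for every type.

Nonemptiness of the intersection of a list of DFAs is NP-hard over one letter [21] and PSpace-hard over two letters [22]. Apply Lemma 9 to the disjoint union of the DFAs and their initial states. Let the goal consist of the strings with an observation $oP(y_ez)$, for $e\in I^*$. The optimal closed loop meets the goal if and only if $J\ne\emptyset$. ∎

## VIII. Practical Conditions

Many plants can always return to their initial state. For them, the classification takes a simple form.

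A *diamond* is a pair of different strings with the same observation that lead from one state to a common state. The absence of diamonds corresponds to Huffman's notion of an information-lossless machine [23].

The *width* of a plant is the largest number $d$ of different states $x_1,\dots,x_d$ that are reached by strings with a common observation and have cycles with a common observation, each cycle ending with an observable event.

**Theorem 18.** *Let $G_{hi}$ be strongly connected, with a controllable transition and two incomparable observations. If $G_{hi}$ has a diamond, then $c_{hi}(n)=2^{\Theta(n)}$. Otherwise, $c_{hi}(n)=\Theta(n^d)$, where $d$ is the width of $G_{hi}$.*

*Proof:* We use the notation of Sections IV–VI. All states are live. Two strings with incomparable observations extend to cycles at the initial state, so all states have rank 2.

A diamond extends to two different cycles $f,g$ at one state that have the same observation and end with an observable event. They are incomparable, so $\{f,g\}^k$ contains $2^k$ strings with one observation. The type is then 2.

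Assume now that there is no diamond. For the upper bound, let $o=o'o''$ with $o'\neq\varepsilon$ and $|o''|=m^{d+1}$. Cut each string with observation $o$ immediately after its $|o'|$th observable event. Suppose that $d+1$ different prefixes arise, and choose one string for each. Since there is no diamond, these strings are in pairwise different states at the cut and after each further observable event. The tuple of these states repeats, contradicting the definition of $d$. Hence $E(o)$ is determined by $o''$ and at most $d$ vertices, and there are $O(n^d)$ estimates.

For the lower bound, let $x_1,\dots,x_d$ witness the width, with cycles $y_i$ of observation $w$. Let $s_i$ lead to $x_i$, with common observation $o$. After appending $y_i$ to $s_i$, we may assume that the strings $s_i$ end with observable events, and are therefore pairwise incomparable.

Since $x_i$ has rank 2, it has a test $z_i$ whose observation is not a prefix of $w^\omega$. Replacing all cycles by the same power, we may assume $|P(z_i)|\le|w|$. Choose different primes $p_1,\dots,p_d$ of order $\Theta(n)$, and forbid, as in Section V, the strings
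$$W=\{\,s_iy_i^{\,j}z_i\mid 1\le i\le d,\ p_i\text{ divides }j\,\}.$$
The specification has $O(n)$ states. An optimal supervisor allows every $ow^j$. It allows all $d$ strings $ow^jP(z_i)$ if and only if $j$ is coprime to $p_1\cdots p_d$. This property of $j$ has least period $p_1\cdots p_d$, so the supervisor has $\Omega(n^d)$ states. ∎

**Example 19.** A machine unobservably selects one of $d\ge2$ modes, works for some time, and reports the mode when it finishes. Its language is the prefix closure of $(u_1a^+c_1+\cdots+u_da^+c_d)^*$, where the events $u_i$ are unobservable and the other events are controllable. There is no diamond and the width is $d$, so the cost is $\Theta(n^d)$. If two modes are given the same report, a diamond appears and the cost is $2^{\Theta(n)}$. ⋄

Concurrency creates diamonds, which has the following consequence.

**Corollary 20.** *Let $G_{hi}=G_1\parallel G_2$, where $G_1$ and $G_2$ are strongly connected, have disjoint alphabets, and each has an observable transition. Assume that some transition is controllable. Then $c_{hi}(n)=\Theta(n)$ if all transitions are observable, and $c_{hi}(n)=2^{\Theta(n)}$ otherwise.*

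*Proof:* The components provide observations with different first letters, so Theorem 18 applies. If all transitions are observable, there is no diamond and the width is 1. Otherwise, let $u$ label an unobservable transition of one component and $a$ a transition of the other. Then $ua$ and $au$ form a diamond. ∎

The condition $\Sigma_{hi}\subseteq\Sigma_o$ was proposed in [5] as an easy way to ensure MOC. For the plants of Corollary 20, it is also the only way to obtain polynomial high-level supervisors for all specifications, disregarding events that never occur.

## IX. Plants without Modified Observation Consistency

Without MOC, low-level observations may constrain the high-level string in a way that the abstraction does not capture. We show that this destroys the trichotomy.

Consider a nondeterministic automaton over an alphabet $\Gamma$ whose transitions have weights in $\{-1,0,1\}$. It *flags* a string if it has an accepting run of total weight zero on it. A language $D\subseteq\Gamma^*$ is *checkable* if some such automaton flags exactly the strings outside $D$. Let $\sigma_D(\ell)$ be the number of states of the minimal complete DFA for $D\cap\Gamma^\ell$.

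**Lemma 21.** *For every checkable $D$, one can construct a plant that is OC, whose abstraction is an observer and LCC, and whose cost satisfies, for $n\ge3$,*
$$\max_{\ell\le n-3}\sigma_D(\ell)\ \le\ c(n)\ \le\ 1+\max_{\ell<n}\sigma_D(\ell).$$

*Proof:* Take new events $u$, $t$, and $\$$. Let $\Sigma_{hi}=\{u,t\}$, $\Sigma_o=\Gamma\cup\{\$,t\}$, and $\Sigma_c=\{t\}$. We start from the union of three nondeterministic automata.

1. The first is the flagging automaton, in which a transition reading $\gamma$ with weight $i$ is replaced by a path reading $u^{i+1}\gamma$. It may read $t$ in its accepting states.
2. The second reads the strings of $(\Gamma\cup u\Gamma)^*\,\Gamma\,(\Gamma\cup u\Gamma)^*\,t$.
3. The third reads the strings of $(u\Gamma)^*u^+t$.

All $t$-transitions enter one terminal state. We make the union deterministic by preceding each transition with its own unobservable low-level event. Finally, from every nonterminal state we add a $\$$-transition to a new state, which has only a $u$-loop and a $t$-transition to the terminal state.

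The high-level language is $u^*\cup u^*t$. The uncontrollable event $\$$ makes $Q$ an observer and LCC. The strings $\$u^j$ and $\$u^jt$ witness OC.

For $o\in\Gamma^*$, consider the strings with observation $ot$ and the number $j$ of their events $u$. The second automaton provides every $j<|o|$, and the third every $j>|o|$. The value $j=|o|$ occurs if and only if $o\notin D$. For the observation $o\$t$, every $j$ occurs.

Let $K$ have $n$ states, and put $V=\{j\mid u^jt\notin K\}$. If $V=\emptyset$, allowing everything is optimal. Otherwise, $t$ must be disabled after $\$$, and a nonempty solution requires $K\cap u^*$ to be infinite. In that case, every string without $t$ can be completed using $\$$ and $u$, so the only decisions concern $t$.

If $|V|\ge2$, then $t$ is never allowed. If $V=\{\ell\}$, then $\ell<n$ by pumping, and $t$ is allowed exactly after the strings of $D\cap\Gamma^\ell$. The least size of an optimal supervisor is then between $\sigma_D(\ell)$ and $\sigma_D(\ell)+1$. Conversely, $V=\{\ell\}$ is realized by the prefix-closed specification $(u^*\cup u^*t)\setminus\{u^\ell t\}$, which has $\ell+3$ states. ∎

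**Theorem 22.** *Consider the plants that are OC and whose abstraction is an observer and LCC.*

*(a) For every rational $\alpha\in(0,1)$, one of them has cost $c(n)=2^{\Theta(n^\alpha)}$.*

*(b) For every integer $p\ge2$, one of them has cost $c(n)=2^{\Theta(\log^pn)}$.*

*(c) It is undecidable whether $c(n)$ is polynomial, even under the promise that it is either bounded or $2^{\Theta(n)}$.*

*Proof:* Regular languages are checkable, and checkable languages are closed under intersection. Within a regular format, two further kinds of errors can be flagged.

First, two disjoint sets of positions selected by the finite control may have different sizes. To flag this, give weight $1$ to all positions of one set and weight $-1$ to a guessed proper subset of the other. Second, two blocks of equal length may differ. To flag this, guess a position in each block, check that the letters differ, and give weights $1$ and $-1$ to the letters preceding them in the respective blocks.

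(a) Let $\alpha=p/q$. For $r\ge1$, define $z_0(r)=\varepsilon$ and $z_j(r)=(z_{j-1}(r)\,a_j)^r$, with different letters $a_j$. The string $z_q(r)$ has length $\Theta(r^q)$ and contains $r^p$ occurrences of $a_{q-p+1}$. Let
$$D=\{\,w\#w\#z_q(r)\mid r\ge1,\ w\in\{0,1\}^{r^p}\,\}.$$
Beyond a regular format, membership requires that all repetition counts agree, that both binary blocks have as many letters as there are occurrences of $a_{q-p+1}$, and that the blocks are equal. Hence $D$ is checkable.

Each $r$ contributes $2^{r^p}$ strings of one length $\ell(r)=\Theta(r^q)$, and different values of $r$ give different lengths. The prefixes $w\#$ are pairwise distinguishable, and a prefix tree gives an upper bound. Thus
$$2^{r^p}\le\sigma_D(\ell(r))\le(\ell(r)+1)\,2^{r^p}+1,$$
while $\sigma_D=1$ at all other lengths. Lemma 21 gives the claim.

(b) Take $q=p$ and append to $z_p(r)$ a sequence of $r$ separated unary blocks of lengths $2,4,\dots,2^r$. Doubling is checked by comparing each block with the even positions of the next one. Now $\ell(r)=\Theta(2^r)$, and the same estimate applies.

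(c) Given a deterministic two-counter machine, let $D$ consist of the strings $w\#w\#z$, where $w\in\{0,1\}^*$ and $z$ encodes its halting computation from empty counters, with the counters in unary. An incorrect step violates either a regular condition or a comparison of two blocks, so $D$ is checkable. If the machine does not halt, then $D=\emptyset$ and the cost is bounded. If it halts, then $z$ is a fixed string and the cost is $2^{\Theta(n)}$. Halting of these machines is undecidable [24]. ∎

## X. Conclusion

For consistent plants, we determined up to polynomial equivalence how the cost of optimal normal supervisors grows with the specification. There are three growth rates, and the one that applies can be recognized in polynomial time. The results also give MOC a second role. Besides preserving maximal permissiveness, it makes the cost of synthesis predictable, which OC does not.

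Several questions remain. A marking of the high-level plant can be absorbed into the specification, so our upper bounds cover it, but our lower bounds do not. For type 1, we placed the goal problem only between NP-hardness and membership in PSpace. It is also open whether a similar classification holds for supervisors that disable unobservable events, or without MOC for the decidable class of [6].
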